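# A CONVERSE TO THE CORRESPONDENCE BETWEEN BAYESIAN ESTIMATION AND SMOOTHING BY SPLINES, FOR NORMAL ERRORS AND ARBITRARY ROUGHNESS CRITERIA

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $S=\{t_1,\dots,t_n\}$ be a *design*, that is, a finite set of distinct points of a set $T$. Write $f_S=(f(t_1),\dots,f(t_n))'$, and for a positive definite matrix $B$ put

$$q_B(u,y)=(u-y)'B^{-1}(u-y). \tag{1.1}$$

A *criterion* is any map $J$ from the real functions on $T$ to $(-\infty,\infty]$. It need not be quadratic, convex or continuous. There are two familiar ways of recovering a function from data $y\in\mathbb R^n$.

(i) *Smoothing.* Choose $f$ to minimize

$$J(f)+q_B(f_S,y). \tag{1.2}$$

(ii) *Bayesian estimation.* Regard $y$ as $x_S+e$, where $x$ is a random function and $e\sim N(0,B)$ is independent of $x$, and take $\hat x(t)=E[x(t)\mid y]$.

DEFINITION. The criterion $J$ *reproduces* the Bayes estimate at $(S,B)$ if, for every $y$, $J(\hat x)$ is finite and $\hat x$ minimizes (1.2).

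Take $T=\mathbb R$ and

$$L=\sum_{j=0}^m a_jD^j,\qquad P(\lambda)=\sum_{j=0}^m a_j(i\lambda)^j,\qquad m\ge1,\ a_m\ne0, \tag{1.3}$$

where the $a_j$ are real and $P$ has no real zeros. Kimeldorf and Wahba [9, Theorem 3.1] considered the centered stationary Gaussian process with spectral density $(2\pi)^{-1}|P|^{-2}$. They proved that its Bayes estimate is an $L$-spline and is reproduced at every $(S,B)$ by $\int(Lf)^2\,dt$. Here $f$ ranges over the functions in $\mathscr L_2$ with absolutely continuous $(m-1)$th derivative.

This correspondence holds for any Gaussian prior and its reproducing kernel norm [12], and has been extended to improper priors [15] and to generalized processes [13]. In the converse direction, Diaconis and Ylvisaker [6] and Lee, Lee, Oh and Kim [10] characterize Gaussian priors under hypotheses which include linearity of the estimate. Without linearity the question is a different one. Gribonval [7] and Gribonval and Machart [8] showed that, for a single $(S,B)$, the posterior mean of $x_S$ under *any* prior solves a problem of the form (1.2); see also [5]. What distinguishes the theorem of [9] is that the criterion stays the same when the design or the noise changes. The closest result known to us is that of Liu [11]: no compactly supported prior, other than a point mass, has one criterion which serves at two distinct noise variances.

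In this paper we determine all priors for which the criterion stays the same. The errors are normal throughout.

- For one design, let the error covariances be $B_1,B_2$ with $B_2-B_1$ positive definite. One criterion serves at both, even with a retuned smoothing parameter, if and only if $x_S$ is normal. No condition is placed on the support, moments or smoothness of the prior. The conclusion fails whenever $B_2-B_1$ is neither positive nor negative definite (Theorem 3.1).
- For one noise level and all designs, let the prior be continuous in mean on a metric space without isolated points. Then it must be Gaussian, and the admissible criteria are described exactly (Theorem 3.2).
- Among lower semicontinuous criteria $\int F(f,\dots,D^mf)\,dt$ with $F\ge0$ of class $C^2$ and $F(0)=0$, those of [9] are the only ones which correspond to such a prior (Theorem 3.3).
- For a prior with a density on $\mathbb R^n$, the posterior mean is a posterior mode for all data only in the normal case (Theorem 3.4).

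Sufficiency of the Gaussian assumption is classical in each case. What is new is its necessity, which we derive from a rigidity theorem for exponential families (Lemma 3.1).

**2. The stochastic model.** Whenever $\hat x$ is considered on all of $T$ we assume $E|x(t)|<\infty$ and use the version

$$\hat x(t)=E[x(t)w]/E[w],\qquad w=\exp\{-\tfrac12q_B(x_S,y)\}. \tag{2.1}$$

If $T$ is a metric space, $x$ is *continuous in mean* when $E|x(s)-x(t)|\to0$ as $s\to t$. Since $w\le1$, $\hat x$ is then a continuous function.

At the design points only the law $\mu$ of $x_S$ matters, and no moments are needed. Put $\Lambda=B^{-1}$, $\theta=\Lambda y$, and

$$\kappa(\theta)=\log\int\exp\{\theta\cdot u-\tfrac12u'\Lambda u\}\,\mu(du). \tag{2.2}$$

This function is finite, smooth and convex. The posterior law of $x_S$ has mean $\nabla\kappa(\theta)$ and covariance $\nabla^2\kappa(\theta)$. The range of $\nabla\kappa$ is the relative interior $\Omega$ of the convex hull of the support of $\mu$ [3, Chapter 9], and so does not depend on $B$.

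Taking $T=S$ in the Definition, we say that $J:\mathbb R^n\to(-\infty,\infty]$ *reproduces the posterior mean at $B$* if, for every $\theta$, the point $\nabla\kappa(\theta)$ minimizes $J(u)+u'\Lambda u-2\theta\cdot u$ and the minimum is finite. Write $\kappa^*(u)=\sup_\theta\{\theta\cdot u-\kappa(\theta)\}$ and

$$R(u)=2\kappa^*(u)-u'\Lambda u. \tag{2.3}$$

We shall use three known results. The first is essentially that of [7] and [8].

LEMMA 2.1. *$J$ reproduces the posterior mean at $B$ if and only if, for some constant $c$, $J\ge R+c$ everywhere and $J=R+c$ on $\Omega$.*

Indeed, sufficiency is Fenchel's inequality. For necessity, the function $\sup_u\{\theta\cdot u-\frac12u'\Lambda u-\frac12J(u)\}$ is finite and convex, and has the subgradient $\nabla\kappa(\theta)$ at each $\theta$. It therefore equals $\kappa-c/2$ for some $c$, and the assertion follows.

For a covariance $K$, let $\|\cdot\|_K$ be the reproducing kernel norm [1], taken to be infinite outside its space. For $\Sigma=[K(t_j,t_k)]$, let $\|u\|_\Sigma^2=u'\Sigma^+u$ on the range of $\Sigma$, and $\infty$ elsewhere. Then $\|g\|_K^2=\sup_S\|g_S\|^2_\Sigma$.

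LEMMA 2.2 ([9], [12]). *If $x$ is Gaussian with mean $x_0$ and covariance $K$, then*

$$\hat x=x_0+\sum b_jK(\cdot,t_j),\qquad b=(\Sigma+B)^{-1}(y-(x_0)_S),$$

*and $\|f-x_0\|_K^2$ reproduces the Bayes estimate at every $(S,B)$.*

LEMMA 2.3. *Let $W$ be a convex function on $\mathbb R^n$ with Lipschitz gradient. If $\det\nabla^2W$ equals a positive constant almost everywhere, then $W$ is a quadratic polynomial.*

For $n=1$ this is immediate. For $n\ge2$, $W$ is an Aleksandrov solution, hence a viscosity solution, of the Monge–Ampère equation. The lemma is then the theorem of Jörgens, Calabi and Pogorelov for such solutions; see [4].

Now let $B_2-B_1$ be positive definite. Attach the subscript $i$ to the objects belonging to $B_i$, and put $\Delta=\Lambda_1-\Lambda_2$, which is positive definite. Suppose that one $J$ reproduces the posterior mean at both $B_1$ and $B_2$. Fix $\theta$ and let

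$$u_2=\nabla\kappa_2(\theta),\qquad u_1=\nabla\kappa_1(\theta+\Delta u_2).$$

Then $u_2$ minimizes $h(u)=J(u)+u'\Lambda_2u-2\theta\cdot u$, while $u_1$ minimizes $h(u)+(u-u_2)'\Delta(u-u_2)$. Hence

$$h(u_1)+(u_1-u_2)'\Delta(u_1-u_2)\le h(u_2)\le h(u_1),$$

so that $u_1=u_2$. Thus

$$\nabla\kappa_1\big(\theta+\Delta\nabla\kappa_2(\theta)\big)=\nabla\kappa_2(\theta)\qquad\text{for all }\theta. \tag{2.4}$$

This equation no longer involves $J$, and our task is to solve it.

**3. The theorems.** Inequalities between symmetric matrices are meant in the sense of quadratic forms. Let $V$ be a smooth function on $\mathbb R^n$ whose Hessian $A=\nabla^2V$ is everywhere positive definite, and put

$$d(z,u)=V(z)-V(u)-\nabla V(u)\cdot(z-u).$$

As a function of $z$ this is convex with a strict minimum at $u$, so it grows at least linearly. Let $p_u$ be the probability density proportional to $e^{-d(\cdot,u)}$. Its mode is $u$. We call $V$ *centered* if, for every $u$, the mean of $p_u$ is also $u$.

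We shall twice use the following fact. If a convex set $Z$ contains a ball of radius $r$ and a point at distance $\ell$ from the center of that ball, then

$$\operatorname{vol}Z\ge c_nr^{n-1}\ell. \tag{3.1}$$

LEMMA 3.1. *If $V$ is centered and $c^{-1}|z|^2-c\le V(z)\le c(1+|z|^2)$ for some $c>0$, then $V$ is a quadratic polynomial.*

The proof borrows two ideas. Second derivatives are subsolutions of a linearized equation, as in the regularity theory of the Monge–Ampère equation. A limiting equation is identified by touching with quadratics, as in [2].

PROOF. After subtracting an affine function we may assume $V(0)=0$ and $\nabla V(0)=0$. Convexity and the upper bound give $|\nabla V(z)|\le c(1+|z|)$. Below, $c$ may change from line to line, but never depends on $u$ or $k$.

(a) *Two martingales.* Let $\Gamma(\theta)=\log\int e^{\theta\cdot z-V(z)}dz$, which is finite and smooth on the open set $\nabla V(\mathbb R^n)$. By hypothesis $\nabla\Gamma(\nabla V(u))=u$. Differentiating shows that $p_u$ has covariance $A(u)^{-1}$. The same relation shows that $\Gamma(\nabla V(u))-u\cdot\nabla V(u)+V(u)$ has zero gradient. Hence there is a constant $C$ such that

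$$\int e^{-d(z,u)}\,dz=C\qquad\text{for all }u. \tag{3.2}$$

Let $X$ have density $p_u$, and put $\zeta=X-u$ and $\xi=\nabla V(X)-\nabla V(u)$. We have $E\zeta=0$, and integration by parts gives

$$E\xi=0,\qquad E\xi\zeta'=I,\qquad E\xi\xi'=EA(X). \tag{3.3}$$

Boundary terms vanish because $p_u$ decays exponentially and $\nabla V$ grows at most linearly. In the last identity, a cutoff and the positivity of $A$ show first that $A(X)$ is integrable. Expanding $E(\xi-A(u)\zeta)(\xi-A(u)\zeta)'\ge0$ yields the Cramér–Rao inequality

$$EA(X)\ge A(u). \tag{3.4}$$

Also $d(X,u)\le\xi\cdot\zeta$, whence $EV(X)\le V(u)+n$.

Let $U_0=u,U_1,U_2,\dots$ be the Markov chain with transition densities $p_u$, and let $\Theta_k=\nabla V(U_k)$. Then $EV(U_k)\le V(u)+nk$, and the growth conditions give

$$E|U_k|^2+E|\Theta_k|^2\le c(1+V(u)+k). \tag{3.5}$$

Thus $U_k$ and $\Theta_k$ are square integrable martingales. Put

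$$Y_k=k^{-1/2}(U_k-u),\qquad Z_k=k^{-1/2}(\Theta_k-\Theta_0).$$

Orthogonality of martingale increments, together with (3.3) and (3.4), gives

$$EZ_kY_k'=I,\qquad EZ_kZ_k'=k^{-1}\sum_{j=1}^kEA(U_j)\ge A(u). \tag{3.6}$$

(b) *Bounds for the Hessian.* Letting $k\to\infty$ in (3.5) and (3.6), we obtain $A(u)\le\beta I$ with $\beta$ independent of $u$. The convex set $\{z:d(z,u)\le1\}$ therefore contains the ball of radius $(2/\beta)^{1/2}$ about $u$. By (3.2) its volume is at most $eC$. By (3.1) it lies in a ball about $u$ whose radius $\ell$ does not depend on $u$. Convexity now gives

$$p_u(z)\le C^{-1}e^{1-|z-u|/\ell}. \tag{3.7}$$

In particular the covariances $A(u)^{-1}$ are bounded. So $\alpha I\le A\le\beta I$ for some $\alpha>0$.

(c) *The limit at large scales.* Put $W_k(z)=k^{-1}V(k^{1/2}z)$. These functions vanish at $0$ together with their gradients, and their Hessians lie between $\alpha I$ and $\beta I$. Along a subsequence, to which $k$ is confined from now on, $W_k\to W$ and $\nabla W_k\to\nabla W$ locally uniformly. The limit $W$ is convex and has a Lipschitz gradient.

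Let $z_0$ be a point at which $\nabla W$ is differentiable, let $M=\nabla^2W(z_0)\ge\alpha I$, and let $0<\varepsilon<\alpha$. Let $\varphi$ be the quadratic polynomial which has Hessian $M+\varepsilon I$ and agrees with $W$ to first order at $z_0$. On some closed ball of radius $2r$ about $z_0$, the function $W-\varphi$ has a strict maximum at $z_0$. The maximum of $W_k-\varphi$ on that ball is then attained at points $z_k\to z_0$. For large $k$ we have $\nabla W_k(z_k)=\nabla\varphi(z_k)$, and with $u_k=k^{1/2}z_k$,

$$d(u_k+\zeta,u_k)\le\tfrac12\zeta'(M+\varepsilon I)\zeta\qquad\text{for }|\zeta|\le rk^{1/2}.$$

Inserting this in (3.2) and letting $k\to\infty$, we find

$$C\ge(2\pi)^{n/2}\det(M+\varepsilon I)^{-1/2}.$$

The same argument with $M-\varepsilon I$ and minima gives

$$C\le(2\pi)^{n/2}\det(M-\varepsilon I)^{-1/2},$$

since by (3.7) the region $|\zeta|>rk^{1/2}$ contributes $o(1)$ to (3.2). Letting $\varepsilon\to0$ shows that $\det\nabla^2W=(2\pi)^nC^{-2}$ almost everywhere. By Lemma 2.3,

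$$W(z)=\tfrac12z'Gz,\qquad \det G=(2\pi)^nC^{-2}, \tag{3.8}$$

for some positive definite matrix $G$.

(d) *Return to the unit scale.* Fix $u$. By (3.7) and Burkholder's inequality, $E|Y_k|^4$ is bounded. The function $\nabla W_k(z)-Gz$ tends to zero locally uniformly and is at most $2\beta|z|$ in length. Since $k^{-1/2}\Theta_k=\nabla W_k(k^{-1/2}U_k)$, it follows that $E|Z_k-GY_k|^2\to0$. Hence, by (3.6),

$$A(u)\le EZ_kZ_k'=(EZ_kY_k')G+o(1)=G+o(1).$$

So $A\le G$ everywhere, and $V(z)\le\frac12z'Gz$. But by (3.2) and (3.8), both $e^{-V(z)}$ and $e^{-z'Gz/2}$ have integral $C$. They are continuous, and therefore equal. ∎

LEMMA 3.2. *If $B_2-B_1$ is positive definite and (2.4) holds, then $\mu$ is normal, possibly degenerate.*

PROOF. By a linear change of variables we may take $\Delta=I$. Put $V(z)=\frac12|z|^2-\kappa_1(z)$. Fubini's theorem and a Gaussian integration give

$$\int e^{\theta\cdot z-V(z)}\,dz=(2\pi)^{n/2}\exp\{\tfrac12|\theta|^2+\kappa_2(\theta)\}.$$

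The density proportional to $e^{\theta\cdot z-V(z)}$ therefore has mean $H(\theta)=\theta+\nabla\kappa_2(\theta)$. The map $H$ is the gradient of a smooth strongly convex function, and so is a diffeomorphism of $\mathbb R^n$. Equation (2.4) says that $\nabla V(H(\theta))=\theta$. Thus $\nabla V=H^{-1}$, the Hessian of $V$ is positive definite, and $V$ is centered.

The convex function $\kappa_1$ has an affine minorant. Also $\kappa_1(z)\le\frac12z'\Lambda_1^{-1}z$, where $\Lambda_1=I+\Lambda_2>I$. So $V$ satisfies the growth conditions of Lemma 3.1, and $\kappa_1$ is a polynomial of degree at most two.

It follows that $e^{-u'\Lambda_1u/2}\mu(du)$ is a multiple of a normal law. On the affine subspace which carries that law, $\mu$ has the exponential of a quadratic as its density. Being a probability measure, $\mu$ is normal. ∎

We can now state the results.

THEOREM 3.1. *Let $B_1$ and $B_2$ be positive definite $n\times n$ matrices.*

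(a) *Suppose that $B_2-B_1$ is positive definite, and let $\mu$ be any probability measure on $\mathbb R^n$. Then $\mu$ is normal, possibly degenerate, if and only if there are a function $J$ and numbers $\lambda_1,\lambda_2>0$ such that $\lambda_iJ$ reproduces the posterior mean at $B_i$ for $i=1,2$.*

(b) *If $B_2-B_1$ is neither positive nor negative definite, there is a non-normal $\mu$, with a smooth positive density, for which one function $J$ reproduces the posterior mean at both $B_1$ and $B_2$.*

THEOREM 3.2. *Let $T$ be a metric space without isolated points, let $x$ be continuous in mean, and fix $\sigma>0$. A criterion $J$ reproduces the Bayes estimate at $(S,\sigma^2I)$ for every design $S$ if and only if*

(a) *$x$ is Gaussian, say with mean $x_0$ and covariance $K$, and*

(b) *for some constant $c$, $J(f)\ge c+\|f-x_0\|_K^2$ for all $f$, with equality whenever $f-x_0$ is a finite linear combination of the functions $K(\cdot,t)$.*

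*In that case $J$ reproduces the Bayes estimate at every $(S,B)$. If moreover $J$ is lower semicontinuous, equality holds in* (b) *for all $f$.*

Here and below, lower semicontinuity refers to sequences of continuous functions converging uniformly on compact sets.

THEOREM 3.3. *Let $m\ge1$, and let $F:\mathbb R^{m+1}\to[0,\infty)$ be of class $C^2$ with $F(0)=0$. Put*

$$J(f)=\int_{-\infty}^\infty F(f,Df,\dots,D^mf)\,dt$$

*for $f\in\mathscr L_2$ with absolutely continuous $(m-1)$th derivative, and $J(f)=\infty$ otherwise. Suppose that $J$ is lower semicontinuous, and fix $\sigma>0$. The following are equivalent.*

(a) *For some prior which is continuous in mean, $J$ reproduces the Bayes estimate at $(S,\sigma^2I)$ for every $S$.*

(b) *On the class just described, $J(f)=\int(Lf)^2dt$ for an operator* (1.3) *whose polynomial $P$ has no real zeros.*

*The prior in* (a) *is then necessarily the centered stationary Gaussian process with spectral density $(2\pi)^{-1}|P|^{-2}$.*

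The semicontinuity assumption holds, for example, when $F$ is convex and $F(v)\ge c|v|^2$ with $c>0$.

THEOREM 3.4. *Let $\mu$ have a density $p:\mathbb R^n\to[0,\infty)$, and fix $B$. If for every $y$ the posterior mean maximizes $p(u)\exp\{-\frac12q_B(u,y)\}$, then $\mu$ is normal.*

To deal with the numbers $\lambda_i$ in Theorem 3.1 we need one more lemma.

LEMMA 3.3. *Let $B_2-B_1$ be positive definite, and let $\lambda_iJ$ reproduce the posterior mean at $B_i$ for $i=1,2$. Then $\lambda_1=\lambda_2$, unless $\mu$ is a point mass.*

PROOF. Put $\rho=\lambda_1/\lambda_2$. By Lemma 2.1, $R_1=\rho R_2+c$ on $\Omega$ for some constant $c$. For $u=\nabla\kappa_2(\theta)$ let $N(u)=\nabla^2\kappa_2(\theta)$. Jensen's inequality for the corresponding posterior law gives, for every $\eta$,

$$\kappa_1(\eta)-\kappa_2(\theta)\ge(\eta-\theta)\cdot u-\tfrac12u'\Delta u-\tfrac12\operatorname{tr}\Delta N(u).$$

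Hence $R_1(u)\le R_2(u)+\operatorname{tr}\Delta N(u)$. Interchanging the subscripts, which replaces $\Delta$ by $-\Delta$, gives $R_2\le R_1$ on $\Omega$. Therefore

$$0\le(\rho-1)R_2(u)+c\le\operatorname{tr}\Delta N(u),\qquad u\in\Omega. \tag{3.9}$$

Suppose first that $\Omega$ is unbounded, and choose a vector $a$ with $\sup_{w\in\Omega}a\cdot w=\infty$. Taking $\theta=\Lambda_2u$ in the definition of $\kappa_2^*$ gives

$$R_2(u)\ge-2\log\int\exp\{-\tfrac12q_{B_2}(z,u)\}\,\mu(dz).$$

So $R_2$ is nonnegative, lower semicontinuous, and tends to infinity with $|u|$. For $r>0$ let $u_r$ minimize $R_2(u)+\frac12u'\Lambda_2u-2ra\cdot u$. Comparison with a fixed $w\in\Omega$ gives $\liminf_{r\to\infty}a\cdot u_r\ge a\cdot w$. Consequently $|u_r|\to\infty$ and $R_2(u_r)\to\infty$.

With $\theta_r=ra+\frac12\Lambda_2u_r$, the minimality of $u_r$ reads

$$\kappa_2^*(u)\ge\kappa_2^*(u_r)+\theta_r\cdot(u-u_r)+\tfrac14(u-u_r)'\Lambda_2(u-u_r).$$

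Taking conjugates, we get

$$\kappa_2(\theta_r+\eta)\le\kappa_2(\theta_r)+\eta\cdot u_r+\eta'\Lambda_2^{-1}\eta\qquad\text{for all }\eta.$$

Thus $u_r=\nabla\kappa_2(\theta_r)\in\Omega$ and $N(u_r)\le2\Lambda_2^{-1}$. Now (3.9) forces $\rho=1$.

Suppose next that $\Omega$ is bounded and $\rho\ne1$. Let $v$ be a point of the support of $\mu$ farthest from the origin. On the support, $|z-v|^2\le2v\cdot(v-z)$. So the posterior law at $B_2$ with mean $u$ satisfies

$$\operatorname{tr}N(u)\le E|z-v|^2\le2v\cdot(v-u). \tag{3.10}$$

By (3.9) there are constants $c'$ and $M$ such that $|R_2(u)-c'|\le M\,v\cdot(v-u)$ on $\Omega$. Take $r>M/2$, $\theta=\Lambda_2v+rv$ and $u=\nabla\kappa_2(\theta)$. In the inequality $\kappa_2^*(w)\ge\kappa_2^*(u)+\theta\cdot(w-u)$, let $w\to v$ within $\Omega$. The result is

$$(v-u)'\Lambda_2(v-u)+2r\,v\cdot(v-u)\le c'-R_2(u)\le M\,v\cdot(v-u).$$

Hence $v\cdot(v-u)=0$. By (3.10) this posterior law is the point mass at $v$. Since it is equivalent to $\mu$, so is $\mu$. ∎

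PROOF OF THEOREM 3.1. For (a), a normal $\mu$ is covered by Lemma 2.2. Conversely, a point mass is normal, and in every other case Lemma 3.3 gives $\lambda_1=\lambda_2$. Then (2.4) holds and Lemma 3.2 applies.

For (b), put $C_i=(I+\Lambda_i)^{-1}$. Inversion reverses the strict order of positive definite matrices, so $C_2-C_1$ is neither positive nor negative definite. There is therefore an $a\ne0$ with $a'C_1a=a'C_2a$. Call this common value $\tau$, and let

$$\mu(du)\propto(2+\cos a\cdot u)\,e^{-|u|^2/2}\,du.$$

With $g(s)=2+e^{-\tau/2}\cos s$ we have

$$\kappa_i(\theta)=\tfrac12\theta'C_i\theta+\log g(a'C_i\theta)+\text{const}.$$

Let $\phi(s)=\frac12s^2+\tau\log g(s)$. Up to an additive constant it equals $\tau\log\int(2+\cos r)\,e^{(sr-r^2/2)/\tau}dr$, so it is strictly convex. Define

$$J(u)=|u|^2+\tau^{-1}\{2\phi^*(a\cdot u)-(a\cdot u)^2\}.$$

Fix $i$ and $\theta$, and put $s=a'C_i\theta$. On the hyperplane $a\cdot u=r$, the function $J(u)+u'\Lambda_iu-2\theta\cdot u$ is least at

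$$u=C_i\theta+\tau^{-1}(r-s)C_ia.$$

Its value there is $2\tau^{-1}\{\phi^*(r)-rs\}$ plus a term free of $r$. This is least at $r=\phi'(s)$, and then $u=C_i\theta+C_ia\,g'(s)/g(s)=\nabla\kappa_i(\theta)$. ∎

PROOF OF THEOREM 3.2. Conditions (a) and (b), with Lemma 2.2, show that $J$ reproduces the Bayes estimate at every $(S,B)$.

For the converse, fix $S$ and $y$, let $f$ be the Bayes estimate, and put $u=f_S$. Choose designs $S_k=\{t_{1k},\dots,t_{nk}\}$, disjoint from $S$, with $t_{jk}\to t_j$. Let $g_k$ be the Bayes estimate for the design $S\cup S_k$ and the data $(y,f_{S_k})$.

Write $h$ for the functional (1.2) belonging to $(S,\sigma^2I)$ and $y$. The minimizing properties of $g_k$ and $f$ give

$$h(g_k)+\sigma^{-2}|(g_k-f)_{S_k}|^2\le h(f)\le h(g_k).$$

Thus $g_k=f$ on $S_k$. By (2.1),

$$f(t_{jk})=\frac{E[x(t_{jk})w_k]}{E[w_k]},\qquad w_k=\exp\Big\{-\frac{|x_S-y|^2+|(x-f)_{S_k}|^2}{2\sigma^2}\Big\}.$$

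The weights $w_k$ are bounded by one, $f$ is continuous, and $x$ is continuous in mean. We may therefore let $k\to\infty$. The resulting identity is (2.4) with $\Lambda_2=\Delta=\sigma^{-2}I$ and $\theta=\sigma^{-2}y$. By Lemma 3.2, $x_S$ is normal. Since $S$ was arbitrary, (a) follows.

To prove (b), let $J_S(u)=\inf\{J(f):f_S=u\}$. This function reproduces the posterior mean at $\sigma^2I$, and $J_S(\hat x_S)=J(\hat x)$. For a normal law, $R(u)$ equals $\|u-(x_0)_S\|_\Sigma^2$ up to a constant. Lemma 2.1 thus gives

$$J_S(u)\ge c_S+\|u-(x_0)_S\|^2_\Sigma,$$

with equality where the right side is finite. The data $y=(x_0)_S$ yield $\hat x=x_0$, so $c_S=J(x_0)$ for every $S$. Since $J(f)\ge J_S(f_S)$, taking the supremum over $S$ gives the inequality in (b).

By Lemma 2.2, each $f=x_0+\sum b_jK(\cdot,t_j)$ is the Bayes estimate for some $y$. For such $f$,

$$J(f)=J_S(f_S)=c+b'\Sigma b=c+\|f-x_0\|_K^2.$$

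Finally, $x_0$ and $K$ are continuous, because $x$ is Gaussian and continuous in mean. The finite combinations are dense in the reproducing kernel space, and convergence in that space is uniform on compact sets. Lower semicontinuity therefore extends the equality to all $f$. ∎

PROOF OF THEOREM 3.3. That (b) implies (a) is Theorem 3.1 of [9].

Assume (a). By Theorem 3.2, the prior is Gaussian and $J=c+\|\cdot-x_0\|_K^2$. As $J\ge0=J(0)$, we have $c=0$ and $x_0=0$. Since $J$ is invariant under translations, $K$ is stationary. Since $J(K(\cdot,0))$ is finite, $K(\cdot,0)\in\mathscr L_2$, so there is a spectral density $\rho$. With $\tilde f(\lambda)=\int f(t)e^{-it\lambda}dt$,

$$\|f\|_K^2=(2\pi)^{-2}\int|\tilde f|^2\rho^{-1}\,d\lambda.$$

Let $\psi\ne0$ be smooth with compact support. Then $J(\psi)<\infty$ and $\tilde\psi\ne0$ almost everywhere, so $\rho>0$ almost everywhere. Because $F$ has a minimum at $0$, Taylor's formula and Parseval's identity give

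$$\|\psi\|_K^2=\lim_{\varepsilon\to0}\varepsilon^{-2}J(\varepsilon\psi)=(2\pi)^{-1}\int\Pi\,|\tilde\psi|^2\,d\lambda.$$

Here $\Pi$ is a real even polynomial of degree at most $2m$, determined by $\nabla^2F(0)$.

Polarize this identity between $\psi$ and its translates. The even integrable function $\{(2\pi\rho)^{-1}-\Pi\}|\tilde\psi|^2$ then has vanishing Fourier transform, so $\rho=(2\pi\Pi)^{-1}$ almost everywhere. Integrability of $\rho$ shows that $\Pi$ is nonconstant and positive on the real line. Hence $\Pi=|P|^2$, with $P$ of the form (1.3), of some degree $m'\le m$, and without real zeros.

The reproducing kernel space is thus the Sobolev space of order $m'$, with squared norm $\int(Lf)^2dt$. All its members have finite $J$, hence an absolutely continuous $(m-1)$th derivative. This forces $m'=m$. ∎

PROOF OF THEOREM 3.4. By a linear change of variables we may take $B=I$. The hypothesis says that $-2\log p$ reproduces the posterior mean. By Lemma 2.1,

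$$p(u)e^{-|u|^2/2}\le e^{-\kappa^*(u)-c/2},\quad\text{with equality on }\Omega. \tag{3.11}$$

Every posterior density is therefore bounded by $e^{-c/2}$, and has entropy at least $c/2$. The normal law has the largest entropy for a given covariance, so $\det\nabla^2\kappa\ge\delta$ for some $\delta>0$.

Put $\kappa_0(\theta)=\kappa(\theta)-\kappa(0)-\nabla\kappa(0)\cdot\theta$. Since $\kappa(\theta)\le\frac12|\theta|^2$, we have $0\le\kappa_0\le c_1(1+|\theta|^2)$. For $r^2\ge2c_1$, the compact convex set $Z_r=\{\kappa_0\le r^2\}$ contains the ball of radius $r(2c_1)^{-1/2}$ about $0$.

Let $\{(\theta-\theta_0)'N(\theta-\theta_0)\le1\}$ be an ellipsoid contained in $Z_r$. The function

$$\kappa_0(\theta)-2r^2(\theta-\theta_0)'N(\theta-\theta_0)$$

is nonnegative at $\theta_0$ and negative on the boundary of the ellipsoid. At an interior maximum, $\nabla^2\kappa\le4r^2N$, and so $\det N\ge\delta(4r^2)^{-n}$. By John's theorem, $Z_r$ contains an ellipsoid having at least $n^{-n}$ times its volume. Hence $\operatorname{vol}Z_r=O(r^n)$. By (3.1), $Z_r$ lies in the ball of radius $c_2r$ about $0$, and consequently

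$$\kappa_0(\theta)\ge c_2^{-2}|\theta|^2-2c_1.$$

It follows that $\nabla\kappa$ is a diffeomorphism of $\mathbb R^n$, that $\Omega=\mathbb R^n$, and that $V=\kappa^*$ is smooth and satisfies the growth conditions of Lemma 3.1. By (3.11), $p_u$ is the posterior density for $\theta=\nabla V(u)$, whose mean is $\nabla\kappa(\theta)=u$. So $V$ is centered, and hence quadratic. By (3.11) again, $\mu$ is normal. ∎

**4. Interpretation of the theorems.** Equation (2.4) has a direct statistical meaning. Suppose that, after $x_S$ has been estimated, a second independent measurement with covariance $\Delta^{-1}$ happens to equal the estimate exactly. A smoothing procedure with a fixed criterion leaves its answer unchanged, since the new term in (1.2) is already as small as possible. Lemma 3.2 says that the posterior mean behaves in this way for all data only under a normal prior. Applied design by design, Theorem 3.1 shows that a process must be Gaussian even if the criterion is allowed to depend on the design, provided that it serves at two strictly ordered noise levels. No continuity is needed for this.

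Theorem 3.2 excludes the usual non-quadratic criteria. Let $J\ge0$ vanish at $0$, be finite at some other function, and be positively homogeneous of degree $p$. If $J$ satisfies (b), then $c=0$, $x_0=0$ and $K\ne0$. Evaluating $J$ on the positive multiples of a nonzero $K(\cdot,t)$ gives $p=2$. So neither $\int|Lf|^p\,dt$ with $p\ne2$ nor a total variation criterion reproduces, for all designs, the Bayes estimate of a prior which is continuous in mean.

Condition (b) also shows that $J$ has exactly one minimizer. This excludes $\int(D^mf)^2dt$ on any class containing the constants, in agreement with the argument in [9] that polynomial splines call for an improper prior. These statements concern posterior means. They do not rule out interpretations of the same criteria by posterior modes.

The continuity assumption in Theorem 3.2 cannot be dropped. Let the $x(t)$ be independent and uniform on $[-1,1]$, and let $R$ be the function (2.3) for one observation with variance $\sigma^2$. The density of an observation is largest at $0$, so $\kappa(\theta)\le\kappa(0)+\frac12\sigma^2\theta^2$, and hence $R\ge R(0)$. The criterion

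$$J(f)=\sum_t\{R(f(t))-R(0)\}$$

then reproduces the Bayes estimate at $(S,\sigma^2I)$ for every $S$.

The presence of errors is also essential. When $B=0$, multiplying a centered Gaussian process by an independent positive random variable with finite mean does not alter the Bayes estimate; see [14]. The curve-fitting theorem of [9] therefore holds for some non-Gaussian priors. We have not determined which priors correspond, for exact data, to an arbitrary criterion.
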